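\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Slopes and Intercepts: An Elementary Proof\\
of the Projection-DPP Rounding Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal MAP selection asks for the largest $k\times k$ principal minor
of a positive semidefinite kernel.  The product of the $k$ leading eigenvalues
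is a ceiling for every such minor.  Xu recently proved a companion floor: each
minor is at least the ceiling times the probability of its index set under the
projection DPP of the leading eigenspace, with equality for kernels of rank
$k$.

We prove this theorem in full from one observation.  With the eigenvectors
held fixed, a principal minor is an affine function of each eigenvalue, and it
is nonnegative on the whole half-line.  Its slope is therefore nonnegative,
which gives the floor.  The proof needs no matrix inverse, matrix square root,
Cauchy--Binet expansion, or separate singular case.  The intercept is
nonnegative too, and this gives the ceiling without eigenvalue interlacing.
Xu's entropy and rounding guarantees follow with unchanged constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

A determinantal point process (DPP) with positive semidefinite (PSD) kernel
$L\in\R^{n\times n}$ weights a subset $S$ by the principal minor $\det(L_S)$
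\citep{kulesza2012}.  Finding a most likely subset of size $k$ means solving
\[
  \OPT_k:=\max_{|S|=k}\log\det(L_S),
\]
which is NP-hard \citep{ko1995}.  Let $\lambda_1\ge\cdots\ge\lambda_n$ be the
eigenvalues of $L$, let $U$ hold $k$ leading orthonormal eigenvectors, and put
$p_U(S):=\det(U_S)^2$.  \citet{xu2026} rounds the leading eigenspace by drawing
$S$ from $p_U$, and analyzes the result through the bounds
\begin{equation}
  \lambda_1\cdots\lambda_k\,p_U(S)
  \ \le\ \det(L_S)\ \le\ \lambda_1\cdots\lambda_k.
  \label{eq:sandwich}
\end{equation}
The ceiling on the right is classical.  The floor on the left is Xu's main
theorem.

Our proof treats the eigenvalues as variables.  Changing one of them changes
$L_S$ by a matrix of rank at most one, so $\det(L_S)$ moves along a straight
line.  That line cannot slope downward, since it would then reach negative
values while the matrix is still PSD.  Lowering
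$\lambda_{k+1},\dots,\lambda_n$ to zero thus cannot increase the determinant,
and what remains is exactly the floor.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{The floor from the sign of a slope.}
    Earlier arguments compute the effect of the trailing eigenvalues and read
    off its sign.  We obtain the sign without that computation
    (Lemma~\ref{lem:line} and Theorem~\ref{thm:floor}).
  \item \textbf{One lemma for the whole analysis.}
    The same lemma yields the ceiling and the normalization of $p_U$.  It does
    the work of three separate tools in \citet{xu2026}: determinant
    monotonicity through inverse square roots, Poincar\'e separation, and the
    Cauchy--Binet formula.
\end{enumerate}

\paragraph{Scope.}
The statements in Section~\ref{sec:main} are Xu's, and the propositions in
Sections~\ref{sec:line} and~\ref{sec:dpp} are classical.  This note concerns
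their proofs.  Sampling algorithms and experiments are not revisited.

\section{Reader's Guide and Notation}\label{sec:notation}

The complete proof of the main theorem consists of Lemma~\ref{lem:line} and the
paragraph after Theorem~\ref{thm:floor}.  The other results are not used in it.

\subsection*{Sets and submatrices}
Fix $1\le k\le n$ and write $N:=\binom nk$.  The letter $S$ denotes a
$k$-element subset of $\{1,\dots,n\}$, and $E_S$ is the $n\times k$ matrix with
columns $e_i$, $i\in S$.  Put $L_S:=E_S\T LE_S$ and $U_S:=E_S\T U$.

\subsection*{Spectral notation and gaps}
Throughout, $L$ is real symmetric and PSD with $\lambda_k>0$.  Write
\[
  L=\sum_{j=1}^n\lambda_ju_ju_j\T,\qquad
  U=[u_1,\dots,u_k],\qquad \lambda=(\lambda_1,\dots,\lambda_n),
\]
with $u_1,\dots,u_n$ orthonormal.  If eigenvalues are tied, any such
decomposition may be used.  Following Xu, the logarithmic ceiling and the
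certificate of $S$ are
\[
  U_k:=\sum_{j=1}^k\log\lambda_j,\qquad
  \Delta(S):=U_k-\log\det(L_S),
\]
where $\log0=-\infty$.

\subsection*{What is assumed about determinants}
The determinant is linear in each column, vanishes when two columns are
parallel, is multiplicative, and is unchanged by transposition.  For a PSD
matrix it is nonnegative, being the product of the eigenvalues.

\section{Related Work}\label{sec:related}

\paragraph{The floor and the ceiling.}
\citet{xu2026} splits $L_S=A+C$ into leading and trailing parts.  When $A$ is
invertible, that proof factors out $\det(A)$ and bounds the eigenvalues of
$I+A^{-1/2}CA^{-1/2}$; singular $A$ is a separate case.  We keep Xu's idea of
discarding the trailing part, and the evaluation of $\det(A)$, but replace the
comparison between the two determinants.  The continuous form of the ceiling
is a case of the maximum principle of \citet{fan1951}.  \citet{ko1995} obtained
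the subset form by interlacing.

\paragraph{Mixtures of projection DPPs.}
The shortest earlier route we know is implicit in the representation of a DPP
as a mixture of projection DPPs \citep{hough2006,kulesza2012}.  With
$Q=[u_1,\dots,u_n]$, the Cauchy--Binet formula gives
\begin{equation}
  \det(L_S)=\sum_{|J|=k}\det(Q_{S,J})^2\prod_{j\in J}\lambda_j;
  \label{eq:mixture}
\end{equation}
see \citet[Eq.~(1.8)]{barthelme2018}.  The floor is the term
$J=\{1,\dots,k\}$.  We do not use \eqref{eq:mixture}.  Sampling from $p_U$ was
studied for column subset selection by \citet{belhadji2020}.

\paragraph{Rank-one updates.}
That a determinant is affine along a rank-one direction is classical, as are
explicit formulas for the slope and the monotonicity of the determinant on PSD
matrices \citep{horn2013}.  Replacing a Cauchy--Binet expansion by successive
rank-one updates has a precedent in \citet[Remark~4.3]{mss2015}, who credit
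James Lee with the suggestion.  Lemma~\ref{lem:line} is elementary enough to be
folklore, and we claim no priority for it in isolation.

\section{Lines, Relaxation, and Certificate}\label{sec:line}

\subsection{The determinant along one weight}

\begin{lemma}[Slope and intercept]\label{lem:line}
For any $a_1,\dots,a_n\in\R^k$, the polynomial
\[
  F(x):=\det\Bigl(\sum_{j=1}^n x_ja_ja_j\T\Bigr)
\]
is affine in each variable.  If all variables except $x_j$ are fixed at
nonnegative values, then $F=\alpha+\beta x_j$ with $\alpha,\beta\ge0$.
\end{lemma}

\begin{proof}
Fix all variables except $x_j$.  Each column of the matrix is a fixed vector
plus $x_j$ times a multiple of $a_j$.  Expand by linearity in the columns.  Any
term that uses the second summand twice has two parallel columns and vanishes,
so $F=\alpha+\beta x_j$.  If the fixed values are nonnegative, then for every
$x_j\ge0$ the matrix is PSD, and so $\alpha+\beta x_j\ge0$.  Taking $x_j=0$
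gives $\alpha\ge0$, and letting $x_j\to\infty$ gives $\beta\ge0$.
\end{proof}

\subsection{The ceiling without interlacing}

\begin{proposition}[Classical ceiling]\label{prop:ceiling}
If $V\in\R^{n\times k}$ and $V\T V=I_k$, then
$\det(V\T LV)\le\lambda_1\cdots\lambda_k$, with equality at $V=U$.  In
particular, taking $V=E_S$ gives $\OPT_k\le U_k$.
\end{proposition}

\begin{proof}
Take $a_j=V\T u_j$ in Lemma~\ref{lem:line}.  Then $F(\lambda)=\det(V\T LV)$,
and $F(c,\dots,c)=\det(cV\T V)=c^k$.  For $x\ge0$ with $x_1,\dots,x_k>0$, set
\begin{equation}
  G(x):=\frac{F(x)}{x_1\cdots x_k}.
  \label{eq:G}
\end{equation}
As a function of $x_j$, this is a positive multiple of $\alpha/x_j+\beta$ when
$j\le k$, and of $\alpha+\beta x_j$ when $j>k$.  So $G$ is nonincreasing in its
first $k$ variables and nondecreasing in the others.  Moving every eigenvalue
to $\lambda_k$ gives $G(\lambda)\le G(\lambda_k,\dots,\lambda_k)=1$.  Finally,
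$U\T LU=\diag(\lambda_1,\dots,\lambda_k)$.
\end{proof}

\section{The Projection DPP and Its Entropies}\label{sec:dpp}

The rounding guarantees require $p_U$ to be a probability distribution.  This
special case of Cauchy--Binet follows from the first assertion of
Lemma~\ref{lem:line} by a standard comparison of coefficients.

\begin{proposition}[Normalization]\label{prop:normal}
$\sum_{|S|=k}p_U(S)=1$.
\end{proposition}

\begin{proof}
Let $a_i\T$ be row $i$ of $U$.  The polynomial $F$ is homogeneous of degree $k$
and affine in each variable, so $F(x)=\sum_{|S|=k}c_S\prod_{i\in S}x_i$.
Evaluating at the indicator vector of $S$ gives $c_S=\det(U_S\T U_S)=p_U(S)$.
Evaluating at $(1,\dots,1)$ gives $\sum_Sc_S=\det(U\T U)=1$.
\end{proof}

Draw $S\sim p_U$ and put $Z:=1/p_U(S)$.  The Shannon entropy is
$H(p_U):=\E\log Z$.  The min-entropy $H_\infty(p_U):=-\log\max_Sp_U(S)$ is the
smallest value of $\log Z$.  Each set in the support contributes $1$ to $\E Z$,
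so $\E Z\le N$.  By Jensen's inequality,
\begin{equation}
  0\le H_\infty(p_U)\le H(p_U)\le\log\E Z\le\log N.
  \label{eq:entropy}
\end{equation}

\section{Main Results: The Floor and Its Rounding Guarantees}\label{sec:main}

\begin{theorem}[Pointwise floor; Xu's Theorem 1]\label{thm:floor}
For every $S$ of size $k$,
\begin{equation}
  \boxed{\quad\det(L_S)\ge\lambda_1\cdots\lambda_k\,p_U(S).\quad}
  \label{eq:floor}
\end{equation}
When $p_U(S)>0$, this says $\log\det(L_S)\ge U_k+\log p_U(S)$.  For a kernel of
rank $k$, \eqref{eq:floor} is an equality for all $S$.
\end{theorem}

\begin{proof}
Take $a_j=E_S\T u_j$, so that $L_S=\sum_j\lambda_ja_ja_j\T$ and
$U_S=[a_1,\dots,a_k]$.  Lower $\lambda_{k+1},\dots,\lambda_n$ to zero one at a
time.  Each slope in Lemma~\ref{lem:line} is nonnegative, so
\begin{align*}
  \det(L_S)=F(\lambda)
  &\ge F(\lambda_1,\dots,\lambda_k,0,\dots,0)\\
  &=\det\bigl(U_S\diag(\lambda_1,\dots,\lambda_k)U_S\T\bigr)
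   =\lambda_1\cdots\lambda_k\det(U_S)^2.
\end{align*}
If $\rank(L)=k$, there is nothing to lower and equality holds.
\end{proof}

\subsection{A three-item example}

\begin{example}[One line from floor to ceiling]
The worked example of \citet{xu2026} has $k=2$, eigenvalues $9$ and $4$, and
eigenvectors $(1,-1,0)\T/\sqrt2$ and $(1,1,-2)\T/\sqrt6$.  Give the remaining
direction $(1,1,1)\T/\sqrt3$ an eigenvalue $t\in[0,4]$.  For $S=\{1,2\}$ we have
$p_U(S)=1/3$ and
\[
  \det(L_S)=\det\begin{bmatrix}31/6+t/3&-23/6+t/3\\
                               -23/6+t/3&31/6+t/3\end{bmatrix}=12+6t.
\]
This line starts at the floor $36/3$ when $t=0$ and reaches the ceiling $36$
when $t=4$.
\end{example}

\subsection{From the floor to integrality gaps and rounding}

The remaining deductions are essentially Xu's.  We phrase the counting step as
Markov's inequality for $Z$.

\begin{corollary}[Integrality gap; Xu's Corollary 1]\label{cor:gap}
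We have $0\le U_k-\OPT_k\le H_\infty(p_U)\le\log N$.  The middle inequality is
an equality when $\rank(L)=k$.
\end{corollary}

\begin{proof}
Maximize both sides of \eqref{eq:floor} over $S$ and take logarithms.  This
gives the middle inequality and its equality case.  The outer inequalities are
Proposition~\ref{prop:ceiling} and \eqref{eq:entropy}.
\end{proof}

\begin{theorem}[Rounding; Xu's Theorem 2 and Corollary 2]\label{thm:rounding}
Let $r\ge1$ and draw $S_1,\dots,S_r$ independently from $p_U$.  Let $S'$ be any
size-$k$ set with $\det(L_{S'})\ge\max_i\det(L_{S_i})$, such as the best sample
or an improvement of it.  Then, for every $\delta\in(0,1)$,
\[
  \E\,\Delta(S')\le H(p_U)\le\log N,
  \qquad
  \Pr\Bigl[\Delta(S')\le\log\frac{N}{\delta^{1/r}}\Bigr]\ge1-\delta.
\]
\end{theorem}

\begin{proof}
Put $Z_i:=1/p_U(S_i)$.  Theorem~\ref{thm:floor} gives
$\Delta(S')\le\Delta(S_i)\le\log Z_i$ for each $i$.  Taking expectations and
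using \eqref{eq:entropy} proves the first claim.  Since $\E Z_i\le N$, Markov's
inequality gives $\Pr[Z_i>N/\delta^{1/r}]\le\delta^{1/r}$.  By independence,
all $r$ of these events occur together with probability at most $\delta$.
\end{proof}

\section{Discussion and Limitations}\label{sec:discussion}

\paragraph{What has been removed.}
The table shows what each route needs for the two sides of
\eqref{eq:sandwich}, beyond the basic determinant rules.
\begin{center}
\small
\begin{tabular}{p{.17\linewidth}p{.43\linewidth}p{.29\linewidth}}
\toprule
Route & Floor & Ceiling\\
\midrule
\citet{xu2026}
  & An inverse square root, a factorization, an eigenvalue bound for an
    auxiliary matrix, and a singular case
  & Poincar\'e separation\\[3pt]
Mixture formula
  & Cauchy--Binet, which identifies all $\binom nk$ coefficients of $F$
  & The same coefficients and their sum\\[3pt]
This note
  & The sign of a slope
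  & The signs of a slope and an intercept\\
\bottomrule
\end{tabular}
\end{center}
The usual proof of Cauchy--Binet opens as ours does, by discarding terms with
parallel columns.  It must then collect the surviving terms and recognize each
coefficient as a product of minors.  Our proof of \eqref{eq:sandwich} replaces
that stage by the remark that a PSD determinant is nonnegative.  Coefficients
appear only in Proposition~\ref{prop:normal}, whose statement is itself a sum
of minors.

\paragraph{The comparison is between complete proofs.}
A reader willing to quote determinant monotonicity or \eqref{eq:mixture} gets
the floor in a line or two, because either result contains the one nontrivial
step.  Lemma~\ref{lem:line} is a direct proof of that step.  The saving is
necessarily modest for the floor alone, whose earlier proofs were already
short.  It is larger for the full analysis, where interlacing also disappears.

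\paragraph{Signs carry less information than formulas.}
Unlike \eqref{eq:mixture}, our argument does not give the exact excess of
$\det(L_S)$ over the floor.  Appendix~\ref{app:tail} shows that it still bounds
this excess from both sides.

\section{Conclusion}\label{sec:conclusion}

A principal minor is an affine, nonnegative function of each eigenvalue on
$[0,\infty)$.  Sending the trailing eigenvalues to zero therefore gives Xu's
floor, and sending all eigenvalues to $\lambda_k$ gives the classical ceiling.
Once $p_U$ is normalized, the rounding guarantees need only Jensen's and
Markov's inequalities.

\appendix
\section{Additional Bounds from the Same Lemma}\label{app:tail}

Stopping the eigenvalues at other values sharpens both sides of
\eqref{eq:sandwich}.  Nothing above depends on this appendix.

\begin{proposition}[Effect of the trailing eigenvalues]
Let $k<n$, $\rho:=\lambda_n/\lambda_1$, and $\sigma:=\lambda_{k+1}/\lambda_k$.
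If $p:=p_U(S)>0$, then
\[
  p^{\,1-\rho}\le\frac{\det(L_S)}{\lambda_1\cdots\lambda_k}\le p+\sigma(1-p).
\]
\end{proposition}

\begin{proof}
Use $G$ from \eqref{eq:G} with $V=E_S$, and let $h(t):=G(1,\dots,1,t,\dots,t)$,
with $k$ leading ones.  The function $G$ is invariant under positive scaling
of $x$, so its monotonicity gives $h(\rho)\le G(\lambda)\le h(\sigma)$.  The
matrices $K:=\sum_{j\le k}a_ja_j\T=U_SU_S\T$ and $I_k-K=\sum_{j>k}a_ja_j\T$ are
both PSD.  Hence the eigenvalues $c_1,\dots,c_k$ of $K$ lie in $[0,1]$, their
product is $p$, and
\[
  h(t)=\det\bigl(K+t(I_k-K)\bigr)=\prod_{i=1}^k\bigl(c_i+t(1-c_i)\bigr).
\]
The weighted arithmetic--geometric mean inequality gives
$(1-\rho)c_i+\rho\ge c_i^{1-\rho}$, so $h(\rho)\ge p^{1-\rho}$.  The polynomial
$h$ has nonnegative coefficients and is thus convex on $[0,1]$.  Since $h(0)=p$
and $h(1)=1$, we get $h(\sigma)\le p+\sigma(1-p)$.
\end{proof}

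\end{document}
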